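# A sharp threshold for identifying the latent network behind multiple related networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint network inference pools data from many individuals whose networks deviate from a common latent network and whose parameters are unrelated. We determine how many observations on each individual this requires. Consider linear Gaussian models with in-degree at most $c$ and regressor covariance spectrum in $[1,\kappa]$, and suppose that each edge keeps its latent status with odds at least $e^{\lambda}$. Let $E_n$ be the error of the best uniform approximation to $1$ on $[1,\kappa]$ by combinations of $x^2,\dots,x^n$. We prove that, for large $c$, the boundary between identification and nonidentification of the latent network from $n$ observations per individual is $cE_n=\lambda$. The critical $n$ is therefore logarithmic in the in-degree, and we locate it up to an additive constant. The known information sharing bound for joint inference is attainable above this threshold. Below it, no number of individuals improves appreciably on guessing in the worst case. For edges of strength at least $\delta$, the threshold is governed by $\min(c,\delta^{-2})$.

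## 1. Introduction

Biological networks are now often studied in panels of patients or cell lines. The members of a panel (or "individuals") are expected to have similar networks. However, the strengths of their edges may be unrelated, and each individual can be measured only a few times. Joint estimation rests on the hope that many individuals can make up for few observations on each.

Oates et al. (2014), building on Werhli and Husmeier (2008) and Penfold et al. (2012), gave this hope a precise form. In their joint network inference (JNI) model, each individual network is a noisy copy of a latent network. Every possible edge keeps its status with probability

$$h_\lambda=\frac{1}{1+e^{-\lambda}},$$

and only structure is shared between individuals. Their information sharing theorem concerns an individual on whom there are no data. It states that, as the number $J$ of individuals grows, the error per edge in estimating this individual's network falls from $1/2$ to $1/(1+e^\lambda)$.

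That theorem relies on consistent estimation of the latent network, which is derived from a "joint regularity" assumption on expected marginal likelihoods. The assumption is not tied to the design of the experiment, so a basic question remains. If the parameters have an unknown distribution across individuals, how large must the number $n$ of observations per individual be for the latent network to be learnable at all?

One might expect that $n$ must exceed the in-degree $c$, since otherwise no individual's regression can be fitted. We show that the answer is instead

$$n=\frac{\log c+\log\log c}{\log(1/\rho)}+O(1),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\tag{1}$$

where $\kappa$ bounds the condition number of the regressors. We make three contributions:

- *An exact threshold.* We compute, asymptotically exactly, how far apart the distributions of networks can be in two populations that generate the same data. This gives the boundary $cE_n=\lambda$ and hence (1). No lower bound on edge strength is needed.
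- *Information sharing.* The limiting minimax error drops from $1/2$ to $1/(1+e^\lambda)$, up to a fixed tolerance, within a bounded range of values of $n$.
- *Strong edges.* For edges of strength at least $\delta$, the threshold is asymptotic to $\log\min(c,\delta^{-2})/\log(1/\rho)$. For fixed $\delta$, a bounded number of observations on polynomially many individuals is enough, whatever the in-degree.

Existing theory for individual-specific graphs lets the sample size of every individual grow [Guo et al. (2011), Wang, Segarra and Uhler (2020)]. For example, Lee and Cao (2020) require $n\gtrsim c\log P$ with $P$ variables. Work with small $n$ has concentrated on a common support or a union of supports. Tran, Abramenko and Jung (2017) take $n>3c$, Ramesh, Murthy and Tyagi (2019) allow $n<c$ with isotropic regressors, and Zhang, Zheng and Honorio (2020) perturb a common precision matrix. The latent network is a different target, since it depends on how often each edge occurs.

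In econometrics, Chamberlain (1992), Arellano and Bonhomme (2012) and Graham and Powell (2012) let random coefficients depend on the regressors, with at least as many observations as coefficients. Botosaru and Powell (2026) allow fewer observations, but restrict how the coefficient moments vary with the regressors. Here the coefficients may depend arbitrarily on the individual's regressor covariance. Nonidentifiability of Gaussian covariance mixtures from single observations is known [see, e.g., Letac and Massam (2018)].

Several ideas in our proofs have precedents. Conditioning on degenerate regressors recalls the "stayers" of Graham and Powell (2012). Kong and Valiant (2018) use polynomial approximation of an inverse covariance to estimate residual variance from few observations. Randomly rotated matrices with spectra supplied by approximation theory appear in the query lower bounds of Chewi et al. (2024) and Dereziński, Epperly and Meyer (2026). Those constructions make two distributions close. Since $J$ is unlimited here, we need them to be exactly equal.

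Section 2 sets out the model, Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendices.

## 2. Joint network inference: The model

### 2.1. Hierarchical model

A linear Gaussian dynamic Bayesian network (DBN) consists of one regression for each target variable. We fix one target. Write $X\in\mathbb R^P$ for the state at one time and $Y$ for the value of the target at the next. Then

$$X\sim N(0,\Sigma),\qquad Y\mid X\sim N(\beta^TX,\sigma^2),\tag{2}$$

and the parent set is $\pi=\{i:\beta_i\ne0\}$. Given $c\le P$ and $\kappa>1$, the parameter $\theta=(\Sigma,\beta,\sigma)$ lies in the compact set $\Theta$ defined by

$$I\preceq\Sigma\preceq\kappa I,\qquad \|\beta\|_2\le1,\qquad |\pi|\le c,\qquad 1\le\sigma\le\sqrt\kappa .$$

A *population* is any probability measure $\mu$ on $\Theta$. Individuals $j=1,\dots,J$ draw $\theta^j$ independently from $\mu$, and each provides $n\ge2$ independent observations from (2). Let $Q_\mu$ be the law of the data on one individual. We write $\mu\sim\mu'$ if $Q_\mu=Q_{\mu'}$. Such *equivalent* populations cannot be distinguished for any $J$.

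Our positive results apply to a whole network, target by target. Our negative results remain valid when the other targets are also observed, if their parameters are drawn independently of $\theta$ from a fixed law. The same formulation covers Gaussian Bayesian networks with a known ordering, with $X$ the predecessors of $Y$.

### 2.2. Latent network

We say that $\mu$ has *latent parent set $\bar\pi$ at level $\lambda>0$* if

$$\mu(i\notin\pi\,\Delta\,\bar\pi)\ge h_\lambda\qquad\text{for }i=1,\dots,P.$$

When $c=P$, this holds with equality for the JNI network prior

$$\Pi_{\bar\pi}(\pi)\propto\exp(-\lambda|\pi\,\Delta\,\bar\pi|).$$

The latent parent set is *identified* if equivalent populations that both have a latent parent set at level $\lambda$ always have the same one.

### 2.3. An extremal polynomial

The results are expressed through

$$E_n=\min_p\max_{1\le x\le\kappa}|1-p(x)|,$$

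where $p$ ranges over real polynomials of degree at most $n$ with $p(0)=p'(0)=0$. Lemma 1 in Appendix A shows that $0<E_n<1$ and

$$(1-\rho)\,n\rho^{n-1}\le E_n\le2\kappa\,n\rho^{n-1}.\tag{3}$$

## 3. Results

### 3.1. An exact threshold

Put $\Lambda=(c+1)\operatorname{artanh}E_n$. Note that $\Lambda=cE_n+o(1)$ when $c\to\infty$ with $cE_n$ bounded.

**Theorem 1.**

(i) *If $\mu\sim\mu'$, then for every Borel set $\mathcal B$,*

$$\mu\big((\beta,\sigma)\in\mathcal B\big)\le e^{\Lambda}\,\mu'\big((\beta,\sigma)\in\mathcal B\big).$$

(ii) *For every $\varepsilon>0$ there is $c_0(\varepsilon)$ such that, if $c\ge c_0$ and $n\le c/(\log c)^2$, there are populations $\mu\sim\mu'$ with*

$$\mu(1\in\pi)\ge h_{cE_n}-\varepsilon,\qquad \mu'(1\notin\pi)\ge h_{cE_n}-\varepsilon .$$

*Under both, $\pi\setminus\{1\}$ is almost surely the same fixed set.*

*Proof.* Part (i) is proved in Appendix A and part (ii) in Appendix B. ∎

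**Corollary.** *Fix $\lambda,\varepsilon>0$.*

(i) *If $\Lambda<\lambda$, the latent parent set is identified and can be estimated consistently as $J\to\infty$.*

(ii) *If $cE_n\ge\lambda+\varepsilon$, $c\ge c_0(\lambda,\varepsilon)$ and $n\le c/(\log c)^2$, it is not identified.*

(iii) *As $c\to\infty$, uniformly in $P\ge c$, $\kappa>1$ and $n\le c/(\log c)^2$,*

$$\sup_{\mu\sim\mu'}d_{\mathrm{TV}}\big(\mu(\pi\in\cdot),\,\mu'(\pi\in\cdot)\big)=\tanh(cE_n/2)+o(1).$$

*Proof.* This is shown in Appendix C. ∎

For fixed $\kappa$ and $\lambda$, combining the Corollary with (3) gives (1). The threshold does not involve $P$. As an example, if $\kappa=10$ and $\lambda=1$, then $n=21$ observations identify the latent network for all in-degrees up to $1000$.

The constant $E_n$ arises as follows. Two observations reveal the distribution of $(\beta,\sigma)$, except that each individual is weighted by $\det(A)^{-1}$, where $A$ is essentially the covariance of its parents. Each further observation can multiply this weight by $\det(I+zA)^{-1/2}$, for a complex $z$ of our choice. The resulting weight is $\det p(A)^{-1/2}$, where $p$ has degree $n$ and a double zero at the origin. We would like it to be constant. Part (ii) shows that no other use of the data does better.

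### 3.2. The information sharing bound

We now take $c=P$, as in the theorem of Oates et al. (2014). Let $\mathcal M$ be the set of populations under which the law of $\pi$ is within total variation distance $\varepsilon$ of $\Pi_{\bar\pi}$ for some $\bar\pi$. An estimator $\hat A_J\in[0,1]^P$ of the indicator of $\pi^1$ uses the data on individuals $2,\dots,J$. The limiting minimax error for our target is

$$\mathcal R=\inf_{(\hat A_J)}\ \sup_{\mu\in\mathcal M}\ \limsup_{J\to\infty}\ \frac1P\,\mathbb E\|\hat A_J-\mathbf 1_{\pi^1}\|_1 .$$

**Theorem 2.** *Fix $\kappa$, $\lambda$ and $0<\varepsilon<h_\lambda-1/2$. There is a constant $K$ such that the following hold for $P\ge K$.*

(i) *If $PE_n\le1/K$, then $|\mathcal R-1/(1+e^\lambda)|\le\varepsilon$.*

(ii) *If $PE_n\ge K$, then for any two sets $\bar\pi,\bar\pi'$ there are equivalent populations whose laws of $\pi$ are within $\varepsilon$ of $\Pi_{\bar\pi}$ and $\Pi_{\bar\pi'}$, respectively. Consequently $\mathcal R\ge1/2-\varepsilon$.*

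*Proof.* This is shown in Appendix C. ∎

By (3), only a bounded number of values of $n$ separate the two regimes. In the second, a latent parent set can be confused even with its complement.

Some tolerance $\varepsilon$ is needed in (ii). If the law of $\pi$ were known to be exactly of the form $\Pi_{\bar\pi}$, one could recover $\bar\pi$ from the individuals with at most one parent, whose frequency is exponentially small in $P$.

### 3.3. Strong edges

The disputed edges in the preceding results may be very weak. To see how much this matters, fix $i$ and $\delta\in(0,1]$ and consider

$$H_0:\ \mu(\beta_i=0)\ge h_\lambda,\qquad H_1:\ \mu(|\beta_i|\ge\delta)\ge h_\lambda .$$

**Theorem 3.**

(i) *If $P\ge2$ and $8\rho^{\lfloor n/2\rfloor}\le\delta$, then for every $c$ there is a test of $H_0$ against $H_1$ with both error probabilities at most $2\exp(-J/P^{C})$, where $C=C(\kappa,\delta,\lambda)$.*

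(ii) *There is $C=C(\kappa)$ such that, if $0<\varepsilon<1$ and $\min(c,\delta^{-2})\,\rho^n\ge Cn^6/\varepsilon$, there are populations $\mu\sim\mu'$ with*

$$\mu(|\beta_i|\ge\delta)\ge1-\varepsilon,\qquad\mu'(\beta_i=0)\ge1-\varepsilon .$$

*Proof.* This is shown in Appendix D. ∎

Together with Theorem 1(i), this shows that the least $n$ for which $H_0$ and $H_1$ contain no equivalent pair is

$$(1+o(1))\,\frac{\log\min(c,\delta^{-2})}{\log(1/\rho)}$$

as $\min(c,\delta^{-2})\to\infty$ with $\kappa$ and $\lambda$ fixed. When $c$ parents contribute equally, each has strength at most $c^{-1/2}$. Thus, to first order, an edge of this ordinary strength is as hard to identify as an arbitrarily weak one.

## 4. Discussion

Adding individuals can replace most of the replication within individuals, but not all of it. The amount that remains necessary is logarithmic in the in-degree and, for poorly conditioned regressors, grows like $\sqrt\kappa$. Below the threshold there are data distributions for which any conclusion about the latent network must come from the prior on parameters.

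The results have three limitations. First, they concern independent transitions. The positive results apply to $n$ time courses of any length, by using one transition from each, but we do not determine what further transitions contribute. Second, we have not optimized $J$, which may need to be very large near the threshold. Third, the populations in Theorem 3(ii) may contain a fraction up to $\varepsilon$ of individuals with $0<|\beta_i|<\delta$. We claim no lower bound for models that exclude such individuals entirely.

## Appendix A: Proof of Theorem 1(i)

With $T_m$ the Chebyshev polynomial, put

$$\tilde T_m(x)=T_m\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/T_m\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

Then $\tilde T_m(0)=1$, all zeros of $\tilde T_m$ lie in $[1,\kappa]$, and $|\tilde T_m|\le2\rho^m$ on $[1,\kappa]$.

**Lemma 1.** *We have $0<E_n<1$, and (3) holds. If $p$ attains $E_n$, then $1-p$ takes the values $\pm E_n$ with alternating signs at $n$ points of $[1,\kappa]$, and*

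$$p(x)=p_0x^2\prod_{l=1}^{n-2}(1+z_lx),\qquad p_0>0,\quad z_l\in\mathbb C\setminus(-\infty,-1/\kappa].\tag{4}$$

*Proof.* Clearly $E_n>0$, and the choice $2x^2/(1+\kappa^2)$ shows that $E_n<1$. The admissible polynomials form a space of dimension $n-1$ whose nonzero members have at most $n-2$ zeros in $[1,\kappa]$. For such a space, the alternation theorem [Cheney (1966), Chapter 3] gives $n$ points at which the optimal error $r=1-p$ is extremal with alternating signs.

Hence $r$ has $n-1$ distinct zeros in $(1,\kappa)$. Since $r'(0)=0$, the reciprocals of its zeros sum to zero, so it has one further zero, which is negative. Thus $r$ has $n$ simple real zeros, and $r'$ has exactly one zero, a simple one, between consecutive zeros of $r$. It follows that $r''(0)<0$ and that $r$ decreases strictly on $[0,1]$. So $p>0$ on $(0,\kappa]$, which gives (4).

For the upper bound in (3), use the error polynomial $(1+\alpha x)\tilde T_{n-1}(x)$, where $\alpha=-\tilde T_{n-1}'(0)\in[0,n-1]$.

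For the lower bound, let $x(w)=(\kappa+1)/2-(\kappa-1)(w+w^{-1})/4$, so that $x(\rho)=0$. The polynomial $w^nr(x(w))$ is bounded by $E_n$ on the unit circle and has derivative $n\rho^{n-1}$ at $w=\rho$. Cauchy's estimate bounds this derivative by $E_n/(1-\rho)$. ∎

**Lemma 2.** *Let $O$ be a fixed $k\times P$ matrix with orthonormal rows. For $\theta\in\Theta$, put $A=O\Sigma O^T$ and define $(b,s)$ by $Y\mid OX\sim N(b^TOX,s^2)$. With $p$ as in Lemma 1, the law $Q_\mu$ determines the measure*

$$\mathcal B\mapsto\int\mathbf 1\{(b,s)\in\mathcal B\}\,\det p(A)^{-1/2}\,d\mu .$$

*Proof.* Up to a numerical constant, the density of $(OX,Y)$ is

$$f_\theta(x,y)=\det(A)^{-1/2}s^{-1}\exp\Big\{-\frac{x^TA^{-1}x}{2}-\frac{(y-b^Tx)^2}{2s^2}\Big\}.$$

Take the joint density of the $n$ observations of $(OX,Y)$. Integrate out observation $l+2$ against $\exp(-z_l\|x\|^2/2)$, for $l=1,\dots,n-2$. This shows that $Q_\mu$ determines

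$$\int f_\theta(x,y)\,f_\theta(x',y')\prod_{l=1}^{n-2}\det(I+z_lA)^{-1/2}\,d\mu\tag{5}$$

for real $x,y,x',y'$ and $z_l\ge0$.

Define $\det(I+zA)^{-1/2}$ by taking the principal root for each eigenvalue. The eigenvalues of $A$ lie in $[1,\kappa]$, $s\ge1$ and $\Theta$ is compact. So (5) is holomorphic for complex $x,y,x',y'$ and $z_l\notin(-\infty,-1/\kappa]$, and by the identity theorem it is determined there too.

Take the $z_l$ from (4). The nonreal ones occur in conjugate pairs, so

$$\det(A)^{-1}\prod_l\det(I+z_lA)^{-1/2}=p_0^{k/2}\det p(A)^{-1/2}.$$

For real $x$ and $t$, take $y=\frac12-t$, $x'=\mathrm ix$ and $y'=-\mathrm i(\frac12+t)$. The quadratic terms cancel, and (5) becomes a known constant times

$$\int\exp\{(t+b^Tx)/s^2\}\,s^{-2}\det p(A)^{-1/2}\,d\mu .$$

This is the moment generating function of the bounded vector $(s^{-2},s^{-2}b)$ under the measure $s^{-2}\det p(A)^{-1/2}d\mu$. It determines the distribution of $(b,s)$ under that measure. Multiplying by $s^2$ proves the lemma. ∎

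*Proof of Theorem 1(i).* Fix a set $S$ with $|S|\le c$, and let

$$\mathcal E_S=\{\pi=S,\ (\beta,\sigma)\in\mathcal B\}.$$

If $|S|=P$, take $O=I$. Otherwise take $OX=(X_S,v^TX_{S^c})$ for a unit vector $v$, chosen as follows.

The last coordinate of $b$ vanishes exactly when

$$v^T\operatorname{Cov}(X_{S^c}\mid X_S)\,\beta_{S^c}=0 .$$

If $\beta_{S^c}\ne0$, this happens only for a null set of $v$. By Fubini's theorem we can fix $v$ so that, for $(\mu+\mu')$-almost every $\theta$, it happens exactly when $\pi\subseteq S$. In that case $b=(\beta_S,0)$ and $s=\sigma$.

Up to a null set, $\mathcal E_S$ is therefore an event determined by $(b,s)$. Lemma 2 gives

$$\int_{\mathcal E_S}\det p(A)^{-1/2}d\mu=\int_{\mathcal E_S}\det p(A)^{-1/2}d\mu' .$$

The integrand lies between $(1+E_n)^{-(c+1)/2}$ and $(1-E_n)^{-(c+1)/2}$. Hence $\mu(\mathcal E_S)\le e^\Lambda\mu'(\mathcal E_S)$. Summing over $S$ completes the proof. ∎

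## Appendix B: Construction of equivalent populations

Consider distinct nodes $x_1,\dots,x_N\in[1+\eta,\kappa-\eta]$, where $0<\eta\le\min(\kappa-1,1)/4$. Let $\ell_1,\dots,\ell_N$ be nonzero weights with $\sum_k\ell_k=1$ and $L=\sum_k|\ell_k|>1$. We assume that $\sum_k\ell_kf(x_k)=0$ for every polynomial $f$ of degree at most $n$ satisfying

- in case (A), $f(0)=f'(0)=0$;
- in case (B), $f(0)=0$.

The positive weights sum to $\bar u=(L+1)/2$, and the moduli of the negative weights sum to $\bar v=(L-1)/2$. Put $w_k=\ell_k/\bar u$ if $\ell_k>0$, and $w_k=|\ell_k|/\bar v$ otherwise. Thus $\sum_kw_k=2$.

**Lemma 3.** *Let $M\ge1$ and $m_1,\dots,m_N\ge0$ be integers with*

$$d:=2\sum_k(m_k+2)-2M\le c-1,$$

*and let $0<t\le\min(\kappa-1,1)/8$. Put*

$$\tau=\sum_k\Pr\{\operatorname{Bin}(M,w_k)>m_k\},\qquad s=\frac{\eta^2}{4\kappa N}.$$

*Let $\xi=Ct/s^2$ in case (A) and $\xi=Ct^2/s^2$ in case (B), for a suitable $C=C(\kappa)$. If*

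$$h_{2M/L}-2L\tau-L\xi\tag{6}$$

*is positive, there are populations $\mu\sim\mu'$ for which $\mu(|\beta_1|\ge t/\kappa)$ and $\mu'(\beta_1=0)$ are both at least (6). Under both, $\pi\setminus\{1\}=\{2,\dots,d+1\}$ almost surely.*

*Proof.* We construct a signed measure on parameters that induces the zero measure on data, and then split it into two populations. Throughout, the norm of a signed measure is the total mass of its variation.

*Step 1: A family of individuals.* A *state* is a tuple $(a,\Psi,\Psi_1,\dots,\Psi_N)$ with the following components:

- $a$ is a vector of $N$ positive integers with $2\sum_ka_k=d$;
- each $\Psi_k$ is a symmetric $2\times2$ matrix with $0\prec\Psi_k\preceq sI$;
- $\Psi=(\psi_{ij})$ is a symmetric $2\times2$ matrix with $|\psi_{12}|\le t$ and diagonal entries within $(\kappa-1)/8$ of $(\kappa+1)/2$.

Given a state, let $A^0=\operatorname{diag}(x_1I_{2a_1},\dots,x_NI_{2a_N})$. Let $B^0$ be the $d\times2$ matrix whose $k$th block of $2a_k$ rows consists of $(\Psi_k/x_k)^{1/2}$ followed by zeros. Draw a Haar orthogonal matrix $O$ and put $A=OA^0O^T$ and $B=OB^0$. Generate

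$$Z=(X_2,\dots,X_{d+1})^T\sim N(0,A),\qquad (X_1,Y)^T\mid Z\sim N(B^TZ,\Psi).$$

The remaining coordinates of $X$ are independent standard normal variables and play no further role.

We check that this defines a member of $\Theta$. Since $B^TAB=\sum_k\Psi_k\preceq NsI$, the operator norms of $B$, $AB$ and $B^TAB$ are at most $\eta/2$. So the covariance of $(Z,X_1,Y)$ is within $\eta$ of $\operatorname{diag}(A,\Psi)$, whose spectrum lies in $[1+\eta,\kappa-\eta]$. This gives the required bounds on $\Sigma$ and $\sigma$.

The coefficient of $X_1$ in the regression of $Y$ on $X$ is $\beta_1=\psi_{12}/\psi_{11}$, and the coefficient vector of $Z$ is $B(-\beta_1,1)^T$. Hence $\|\beta\|_2\le1$. Since $B^0$ has rank two and $O$ is Haar, all coefficients of $Z$ are almost surely nonzero.

*Step 2: A transform.* Let $U$ and $W$ be matrices of sizes $n\times d$ and $n\times2$. Given the state, the characteristic function of $n$ observations of $(Z,X_1,Y)$ is

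$$\chi(U,W)=\mathbb E_O\exp\Big\{-\tfrac12\operatorname{tr}\big[(UO+WB^{0T})A^0(UO+WB^{0T})^T\big]-\tfrac12\operatorname{tr}(W\Psi W^T)\Big\}.$$

It is unchanged when $U$ is multiplied on the right by an orthogonal matrix, so it depends on $U$ only through $UU^T$.

For an $n\times n$ matrix $H\succ0$, define

$$q(x)=\det(I+xH),\qquad R(x)=W^T(I+xH)^{-1}W .$$

If $u\sim N(0,H)$ and $z\in\mathbb R^n$, then

$$\mathbb E\,e^{-x\|u+z\|^2/2}=q(x)^{-1/2}\exp\{-xz^T(I+xH)^{-1}z/2\}.$$

Averaging $\chi$ over a matrix $U$ with independent $N(0,H)$ columns therefore gives

$$\Phi=\prod_kq(x_k)^{-a_k}\,\exp\Big\{-\tfrac12\operatorname{tr}[R(0)\Psi]-\tfrac12\sum_k\operatorname{tr}[R(x_k)\Psi_k]\Big\}.\tag{7}$$

Suppose that a finite signed measure $\nu$ on states satisfies $\int\Phi\,d\nu=0$ for all $H$ and $W$. We claim that $\chi_\nu=\int\chi\,d\nu$ vanishes. Indeed, for fixed $W$, uniqueness of Laplace transforms shows that the image of

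$$\chi_\nu(U,W)\,e^{-\operatorname{tr}(UU^T)/2}\,dU$$

under $U\mapsto UU^T$ is zero. Since $\chi_\nu$ is continuous and is itself a function of $UU^T$, it is identically zero. Thus $\nu$ induces the zero measure on data.

*Step 3: An exact identity.* Write $\partial_{ij}$ and $\partial_{k,ij}$ for the derivatives in the three free entries of $\Psi$ and $\Psi_k$. In case (A), let

$$\mathcal D_k=4(\partial_{11}-\partial_{k,11})(\partial_{22}-\partial_{k,22})-(\partial_{12}-\partial_{k,12})^2,\qquad \varphi(x)=\det\{R(0)-R(x)\}.$$

In case (B), let

$$\mathcal D_k=(4\partial_{11}\partial_{22}-\partial_{12}^2)-(4\partial_{k,11}\partial_{k,22}-\partial_{k,12}^2),\qquad \varphi(x)=\det R(0)-\det R(x).$$

In both cases, differentiating (7) gives $\mathcal D_k\Phi=\varphi(x_k)\Phi$.

For any $n\times2$ matrix $V$, the function $q(x)\det\{V^T(I+xH)^{-1}V\}$ is a polynomial of degree at most $n-2$. To see this, diagonalize $H$ and apply the Cauchy–Binet formula.

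In case (B), take $V=W$. Then $q\varphi$ is a polynomial of degree at most $n$ that vanishes at $0$. In case (A), take $V=H^{1/2}W$, so that $R(0)-R(x)=xV^T(I+xH)^{-1}V$. Then $q\varphi$ is a polynomial of degree at most $n$ that is divisible by $x^2$. In either case,

$$\sum_k\ell_k\,q(x_k)\,\varphi(x_k)=0.\tag{8}$$

*Step 4: The signed measure.* Let $g_0$ be a smooth probability density on the interval allowed for the diagonal entries of $\Psi$. Let $g$ be a smooth probability density with compact support in $\{0\prec\Psi_k\prec sI\}$, obtained by rescaling a fixed density. Put

$$F=\tfrac12(t-|\psi_{12}|)_+\,g_0(\psi_{11})\,g_0(\psi_{22})\prod_kg(\Psi_k).$$

In the sense of distributions, $-\partial_{12}^2F=F_0-F_t$. Here $F_0$ and $F_t$ are probability measures under which $\psi_{12}=0$ and $|\psi_{12}|=t$, respectively.

The function $\frac12(t-|\psi|)_+$ has $L^1$ norm $t^2/2$, and its derivative has $L^1$ norm $t$. Derivatives of $g$ of order at most two have $L^1$ norm $O(s^{-2})$. In case (B), no other term of $\mathcal D_k$ involves $\partial_{12}$. Hence, in both cases,

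$$\mathcal D_kF=F_0-F_t+\zeta_k,\qquad\|\zeta_k\|\le\xi .\tag{9}$$

Next let $u(y)=\sum_{\ell_k>0}\ell_ky_k$ and $v(y)=\sum_{\ell_k<0}|\ell_k|y_k$. Define $\alpha_b\ge0$, for multi-indices $b$ with $|b|=M-1$, by

$$\bar u^{-M}\sum_{r=0}^{M-1}u(y)^{M-1-r}v(y)^r=\sum_b\alpha_by^b .\tag{10}$$

Since $\bar u-\bar v=1$, we have $\sum_b\alpha_b=1-\gamma$, where $\gamma=(\bar v/\bar u)^M\le e^{-2M/L}$.

Put $a(b,k)=m+2\cdot\mathbf 1-b-e_k$, where $e_k$ is the $k$th unit vector. If $b\le m$ coordinatewise, this is an admissible value of $a$. Define

$$\nu=\sum_{b\le m}\sum_k\alpha_b\ell_k\,\delta_{a(b,k)}\otimes\mathcal D_kF .$$

At $a=a(b,k)$, the transform (7) equals $q(x_k)$ times a function that does not depend on $k$. After integration by parts, the contribution of each $b$ to $\int\Phi\,d\nu$ is therefore a multiple of the left side of (8). So $\int\Phi\,d\nu=0$, and $\nu$ induces the zero measure on data.

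*Step 5: Two populations.* By (9), $\nu=\omega\otimes(F_0-F_t)+\zeta$, where

$$\omega=\sum_{b\le m}\sum_k\alpha_b\ell_k\,\delta_{a(b,k)},\qquad\|\zeta\|\le L\xi .$$

Multiplying (10) by $\sum_k\ell_ky_k=u-v$ gives $(u/\bar u)^M-\gamma(v/\bar v)^M$. Without the restriction $b\le m$, the measure $\omega$ would thus equal $\omega_1-\gamma\omega_2$, for probability measures $\omega_1,\omega_2$ with disjoint supports.

The weights $\alpha_b$ form a mixture, of total mass at most one, of laws under which each $b_k$ is binomial with fewer than $M$ trials and success probability $w_k$. So the restriction removes weight at most $\tau$ and changes $\omega$ by at most $L\tau$ in norm. The Jordan decomposition $\omega=\omega^+-\omega^-$ therefore satisfies

$$\|\omega^+\|\ge1-L\tau,\qquad\|\omega\|\le1+\gamma+L\tau .$$

Now $\nu=\nu_0-\nu_1$, where

$$\nu_0=\omega^+\otimes F_0+\omega^-\otimes F_t+\zeta^+,\qquad \nu_1=\omega^+\otimes F_t+\omega^-\otimes F_0+\zeta^- .$$

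These positive measures induce the same measure on data. In particular they have the same mass, which is at most $1+\gamma+L\tau+L\xi$.

Normalize them, and let $\mu'$ and $\mu$ be the populations obtained from $\nu_0$ and $\nu_1$ through Step 1. Under $F_0$ we have $\beta_1=0$, and under $F_t$ we have $|\beta_1|\ge t/\kappa$. Both required probabilities are therefore at least

$$\frac{1-L\tau}{1+\gamma+L\tau+L\xi}\ge\frac1{1+\gamma}-2L\tau-L\xi ,$$

which is at least (6). ∎

*Proof of Theorem 1(ii).* It is enough to prove the claim with error $O(\varepsilon)$ for $\varepsilon<1/10$. If $cE_n\le\varepsilon$, take $\mu=\mu'$ with $\pi$ equally likely to be $\{1\}$ or $\varnothing$. So assume that $cE_n>\varepsilon$.

Let $N=n$, let $x_1<\dots<x_n$ be the alternation points of Lemma 1, and put

$$\ell_k\propto x_k^{-2}\prod_{l\ne k}(x_k-x_l)^{-1}.$$

A divided difference on $n$ nodes annihilates polynomials of degree at most $n-2$, so the condition of case (A) holds. The weights alternate in sign, and hence

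$$\sum_k\ell_k=\sum_k\ell_k\{1-p(x_k)\}=\pm E_n\sum_k|\ell_k| .$$

After normalizing the sum to one, $L=1/E_n$. Move the nodes slightly into $(1,\kappa)$, recomputing the weights, so that $L\le(1+\varepsilon)/E_n\le2c/\varepsilon$.

Take

$$M=\lfloor(1-3\varepsilon)c/2\rfloor,\qquad m_k=\lceil(1+\varepsilon)Mw_k+z\rceil,\qquad z=\frac{3\log c}{\log(1+\varepsilon)} .$$

Since $\sum_kw_k=2$ and $n\le c/(\log c)^2$, for $c\ge c_0(\varepsilon)$ we have

$$d\le2(1+2\varepsilon)M+2n(z+3)\le(1-\varepsilon)c+2n(z+3)\le c-1 .$$

Markov's inequality applied to $(1+\varepsilon)^{\operatorname{Bin}(M,w_k)}$ gives $\tau\le n(1+\varepsilon)^{-z}\le c^{-2}$. Thus $L\tau\le\varepsilon$ for large $c$. Choose $t$ so small that $L\xi\le\varepsilon$.

Finally, $2M/L\ge(1-5\varepsilon)cE_n$ for large $c$. Also $h_{(1-5\varepsilon)x}\ge h_x-O(\varepsilon)$ uniformly in $x\ge0$, because $x\,dh_x/dx$ is bounded. So (6) is at least $h_{cE_n}-O(\varepsilon)$. ∎

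## Appendix C: Proofs of the Corollary and Theorem 2

*Proof of the Corollary.* (i) Suppose that $i\in\bar\pi$ and $\mu'\sim\mu$. Theorem 1(i) gives

$$\mu'(\beta_i=0)\le e^\Lambda(1-h_\lambda)<h_\lambda ,\tag{11}$$

which proves identification.

For consistency, regard the characteristic function $\phi_\mu$ of $Q_\mu$ as an element of $L^2$ of a standard Gaussian measure. Its empirical counterpart satisfies $\mathbb E\|\hat\phi-\phi_\mu\|^2\le1/J$. The set

$$\mathcal K_i=\{\phi_{\mu'}:\mu'(\beta_i=0)\ge h_\lambda\}$$

is compact, being a continuous image of a weakly compact set of populations. Include $i$ in the estimate when $\operatorname{dist}(\hat\phi,\mathcal K_i)>J^{-1/4}$.

If $i\notin\bar\pi$, then $\phi_\mu\in\mathcal K_i$. If $i\in\bar\pi$, then by (11) $\phi_\mu$ is at positive distance from $\mathcal K_i$. In both cases Chebyshev's inequality shows that the error probability tends to zero.

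(ii) Apply Theorem 1(ii) with tolerance $h_{\lambda+\varepsilon}-h_\lambda$.

(iii) Let an event determined by $\pi$ have probabilities $x$ and $y$ under equivalent populations. Then $x\le e^\Lambda y$ and $1-y\le e^\Lambda(1-x)$. Adding these inequalities gives $x-y\le\tanh(\Lambda/2)$. This is $\tanh(cE_n/2)+o(1)$ uniformly, since $\Lambda-cE_n\to0$ when $cE_n$ is bounded and both hyperbolic tangents approach one as $cE_n\to\infty$. The lower bound is Theorem 1(ii), because $2h_x-1=\tanh(x/2)$. ∎

*Proof of Theorem 2.* (i) Every member of $\mathcal M$ has a latent parent set at the level $\lambda'>0$ given by $h_{\lambda'}=h_\lambda-\varepsilon$. For large $K$ we have $\Lambda<\lambda'$. The estimator from the Corollary then has limiting error at most $1-h_\lambda+\varepsilon$. Conversely, $\pi^1$ is independent of the data, so every estimator has error at least $1-h_\lambda-\varepsilon$.

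(ii) Put $c'=\lfloor(1-h_\lambda)^2P/4\rfloor$. By (3), $PE_n\ge1$ forces $n=O(\log P)$. For large $K$, Theorem 1(ii) with in-degree $c'$ therefore gives equivalent populations $\mu_{\mathrm{on}}$ and $\mu_{\mathrm{off}}$. The first variable is a parent under $\mu_{\mathrm{on}}$, and a nonparent under $\mu_{\mathrm{off}}$, with probability at least $1-\varepsilon/4$. The other parents form a fixed set of size $d<c'$, which we call the core. Discard all remaining regressors.

Draw $S\sim\Pi_{\bar\pi}$ and $S'\sim\Pi_{\bar\pi'}$ independently. Each index lies in any one of $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ with probability at least $(1-h_\lambda)^2$, independently over indices. So for large $P$, with probability at least $1-\varepsilon/2$, the first set has at least $2c'$ elements and the other two are nonempty. If this fails, give the individual the parameter $(I,0,1)$ in both populations.

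Otherwise choose disjoint $C_1,C_2\subseteq S\cap S'$ of size $d$, and generate three independent blocks:

1. Place one copy of the core on $C_1$, with first variable $Z_1$ and response $Y_1$. Put $X_{S\setminus S'}=vZ_1+(I-vv^T)e$, where $v$ is a unit vector with equal entries and $e$ is an independent standard normal vector.
2. Do the same with $C_2$ and $S'\setminus S$, obtaining a response $Y_2$.
3. Let all other coordinates be independent standard normal variables. Let $Y_3$ be $P^{-1/2}$ times the sum of those in $S\cap S'$, plus standard normal noise.

Put $Y=(Y_1+Y_2+Y_3)/\sqrt3$. The resulting parameter lies in $\Theta$, because $\Sigma$ is block diagonal with spectrum in $[1,\kappa]$, and $\|\beta\|_2^2$ and $\sigma^2$ are averages over the blocks.

For $\mu$, draw the parameters of the first two blocks from $\mu_{\mathrm{on}}\otimes\mu_{\mathrm{off}}$. For $\mu'$, draw them from $\mu_{\mathrm{off}}\otimes\mu_{\mathrm{on}}$. Then $\mu\sim\mu'$. Since $Z_1=v^TX_{S\setminus S'}$, and similarly in the second block, the parent set equals $S$ under $\mu$ and $S'$ under $\mu'$, each with probability at least $1-\varepsilon$. This proves the first claim.

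Now let $\bar\pi'$ be the complement of $\bar\pi$. For each $i$, the sum $x_i=\mu(i\in\pi)+\mu'(i\in\pi)$ is within $2\varepsilon$ of one. The $i$th coordinate of any estimator has the same mean $y_i$ under both populations. Its two expected errors add to

$$x_i(1-y_i)+(2-x_i)y_i\ge1-2\varepsilon .$$

Averaging over $i$ gives $\mathcal R\ge1/2-\varepsilon$. ∎

## Appendix D: Proof of Theorem 3

*Proof of (i).* Let $D$ be the least integer with $8\rho^D\le\delta$, and use only $2D$ observations per individual. The quantity

$$G=e_i^T\{I-\tilde T_D(\Sigma)\}\beta$$

satisfies $|G-\beta_i|\le\delta/4$.

Let $\Gamma$ be the covariance matrix of $(X,Y)$. Put $v_1=e_{P+1}$, and let $v_{l+1}$ be $\Gamma v_l$ with its last coordinate set to zero. Then $v_{l+1}=(\Sigma^l\beta,0)$. So $G$ is a linear function of $\Gamma v_1,\dots,\Gamma v_D$, and hence a polynomial in $\Gamma$.

Let $\mathcal A$ be the linear space of polynomials in $\Gamma$ that are expectations of polynomials in the $2D$ observations. We first show that every polynomial in $G$ belongs to $\mathcal A$.

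For a constant matrix $V$ with $2D$ columns, $\operatorname{tr}(V^T\Gamma V)$ is the variance of a linear form in the data. All its powers therefore lie in $\mathcal A$. Replacing $V$ by $VH^{1/2}$, the same holds for $\operatorname{tr}(HV^T\Gamma V)$ with $H\succ0$. The $k$th powers of an open set of linear forms span all forms of degree $k$, so $\mathcal A$ contains every polynomial in $V^T\Gamma V$.

Take $V=(u_1,\dots,u_D,w_1,\dots,w_D)$. Then $\mathcal A$ contains all powers of $\sum_lw_l^T\Gamma u_l$. As the $w_l$ vary, these span all polynomials in $\Gamma u_1,\dots,\Gamma u_D$, for any constant vectors $u_l$.

To pass to the nonconstant $v_l$, we argue as in the representation of decision trees by polynomials [Nisan and Szegedy (1994)]. Let $\mathcal A_l$ be the span of all polynomials in

$$\Gamma v_1,\dots,\Gamma v_l,\ \Gamma u_{l+1},\dots,\Gamma u_D,$$

over constant $u_{l+1},\dots,u_D$. Since $v_1$ is constant, $\mathcal A_1\subseteq\mathcal A$.

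For $l\ge2$, take such a polynomial and replace its argument $\Gamma v_l$ by $\Gamma u$, obtaining $\Xi(\Gamma,u)$. Lagrange interpolation in $u$ on a large enough finite grid gives

$$\Xi(\Gamma,v_l)=\sum_uL_u(v_l)\,\Xi(\Gamma,u)$$

with fixed polynomials $L_u$. As $v_l$ is linear in $\Gamma v_{l-1}$, the right side lies in $\mathcal A_{l-1}$. Hence $\mathcal A_D\subseteq\mathcal A$, as claimed.

Put $\varepsilon=(2h_\lambda-1)/4$. Take a continuous function $[-2,2]\to[0,1]$ that equals $0$ for $|x|\le\delta/4$ and $1$ for $|x|\ge3\delta/4$, and let $f$ be a polynomial uniformly within $\varepsilon$ of it. There is a polynomial statistic $T$ with $\mathbb E_\theta T=f(G)$. Its population mean is at most $1/2-\varepsilon$ under $H_0$ and at least $1/2+\varepsilon$ under $H_1$.

It remains to bound the variance. In what follows, constants depend only on $\kappa$, $\delta$ and $\lambda$. As a polynomial in $\Gamma$, $f(G)$ has bounded degree, and the moduli of its coefficients sum to at most $P^{O(1)}$.

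By the Gaussian moment formula, the expectation of a data monomial is a combination of monomials in $\Gamma$ with the same multiset of variable indices. So $T$ can be chosen separately for each multiset. Up to relabeling there are boundedly many multisets, and each requires solving a fixed finite-dimensional linear system. We can therefore choose $T$ of bounded degree, with the moduli of its coefficients summing to at most $P^{O(1)}$.

Every coordinate of the data has variance at most $2\kappa$, so $\mathbb E_\theta T^2\le P^{O(1)}$. Divide the individuals into blocks of size $P^{O(1)}$, chosen so that each block mean of $T$ is on the correct side of $1/2$ with probability at least $7/8$. A majority vote has the stated error by Hoeffding's inequality. ∎

*Proof of (ii).* By symmetry take $i=1$. Let $N=n+1$ and $\eta=\min(\kappa-1,1)/(4n)$, and use the nodes

$$x_k=\frac{\kappa+1}2-\Big(\frac{\kappa-1}2-\eta\Big)\cos\frac{(k-1)\pi}n,\qquad k=1,\dots,n+1 .$$

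Let $\ell_k$ be the Lagrange weights for evaluation at $0$. They sum to one, alternate in sign and satisfy the condition of case (B). Applying them to the Chebyshev polynomial of the interval $[1+\eta,\kappa-\eta]$ gives

$$L=T_n\Big(\frac{\kappa+1}{\kappa-1-2\eta}\Big)=O(\rho^{-n}).$$

The last step holds because the argument is $\cosh\{\log(1/\rho)+O(1/n)\}$. Here and below, constants depend only on $\kappa$. Also $s^{-2}=O(n^6)$.

Take $M=\lfloor c/(8n)\rfloor$, $m_k=M$ and $t=\kappa\delta$. Then $\tau=0$ and $d=2nM+4n+4$. If the constant $C$ in the theorem is large, its hypothesis ensures that $M\ge1$, that $d\le c-1$ and that $t$ is admissible in Lemma 3.

Since $h_x\ge1-1/x$, the bound (6) is at least

$$1-\frac L{2M}-L\xi\ \ge\ 1-O\big\{(n/c+n^6\delta^2)\rho^{-n}\big\},$$

which is at least $1-\varepsilon$ for large $C$. ∎
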